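\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\arcosh}{arcosh}

\title{On the optimality of joint regular and extraordinary dividend strategies when regular dividends cannot be cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a company whose surplus is a Brownian motion with positive drift, and whose owners maximise the expected present value of dividends until ruin. Regular dividends are free of costs, but they are paid at a rate that can never be reduced. Extraordinary dividends commit the company to nothing, but they bear proportional and fixed costs. The regular rate may be capped or unbounded.

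We solve this two-dimensional control problem for every initial surplus up to a threshold, which exceeds the capital that the owners would choose themselves. The optimal strategy has two stages. First, the regular rate rises with the running maximum of the surplus, along an analytic curve. Then, if a terminal rate is reached, the regular dividend is frozen and extraordinary dividends of constant size are paid. All parameters come from one scalar differential equation with an obstacle. For an arbitrary initial surplus, we show that no value is lost by freezing the regular rate from the second extraordinary dividend onwards.

Without a cap, and for a company starting with a small surplus, we determine exactly the costs at which extraordinary dividends add value. If earnings are large relative to their volatility, and the fixed cost is small enough, the terminal rate is below the expected earnings and asymptotically equivalent to them.
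\end{abstract}

\section{Introduction}

\subsection{Background}

In the classical dividend problem, a company distributes its surplus so as to maximise the expected present value of payments until ruin. For a Brownian surplus the solution is a barrier strategy, or a two-level strategy if each payment has a fixed cost (Jeanblanc-Picqu\'e and Shiryaev, 1995). Actual companies behave differently. They pay a steady regular dividend, raise it gradually and avoid cutting it (Lintner, 1956). Temporary cash flows tend to be distributed through a second channel, such as repurchases (Jagannathan et al., 2000). Avanzi et al.\ (2016b) discuss this gap between actuarial surplus models and practice.

Models with two channels were developed to narrow it. Avanzi et al.\ (2016a) and P\'erez and Yamazaki (2020) combine cheap dividends at random periodic dates with more expensive immediate ones. Avanzi et al.\ (2017) combine a freely adjustable stream with unrestricted payments. Our starting point is Avanzi, Lau and Wong (2021), who add fixed costs to the immediate dividends in the Brownian model. For a profitable company with Poisson dates of rate $\gamma$ and force of interest $\delta$, they show that a hybrid strategy is optimal when the owners keep a fraction $\beta>\gamma/(\gamma+\delta)$ of an extraordinary payment. Otherwise regular dividends suffice.

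\subsection{Types of dividends and commitment}

Avanzi et al.\ (2021) suggest why companies label a payment extraordinary: they do not want investors to expect it again. On this view, what distinguishes a regular dividend is that it must be maintained. Their model does not contain that obligation. Its regular dividends fluctuate from date to date, and extraordinary dividends serve only to avoid waiting. For $\beta<1$ they disappear once regular dates are frequent enough. We ask what is optimal when the obligation itself is modelled.

A dividend rate that cannot decrease is said to be \emph{ratcheted}. The constraint goes back to Dybvig (1995), and was brought to risk models by Albrecher et al.\ (2018, 2020). Two papers on the Brownian model are closest to ours. Albrecher et al.\ (2022) prove that threshold strategies are optimal for finitely many rates. For a continuum of rates, they derive a differential equation for a candidate curve and prove that curve strategies are $\varepsilon$-optimal. Guan and Xu (2024) prove that a smooth, strictly increasing curve is exactly optimal when the cap on the rate does not exceed the drift. Large caps are studied asymptotically by Albrecher et al.\ (2023). Later work adds reinsurance (Boonen and Dela Vega, 2024) or capital injections (Guan and Xu, 2026). In all these ratcheting models, the stream is the only way of paying shareholders.

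\subsection{Statement of contributions and structure of the paper}

We optimise a ratcheted regular dividend jointly with extraordinary dividends that bear fixed costs. To our knowledge this problem has not been solved before. The two types of dividends turn out to be used in sequence. The company stops raising its regular dividend at a \emph{terminal rate}, and only then pays extraordinary dividends. This can happen even when regular dividends are free, always available and uncapped. Under an explicit condition the terminal rate is below the drift, so that this restriction, which is usually assumed, becomes a conclusion.

The explicit solution holds for initial surplus up to a threshold. A company that starts in this region never leaves it. Above the threshold we prove a result on the order of payments, but we do not give a formula for the value function.

The problem combines a monotone control with an impulse control, and its value function is not concave. We reduce it to an equation for one number per rate, namely the slope of the value function at zero surplus. The option to raise the rate gives a differential inequality for this slope, and extraordinary dividends give an obstacle. The main difficulty is to show that the resulting upper bound is attained. This follows from an identity for the adjoint equation (Lemma~\ref{L.key}), which holds at all rates.

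Section~\ref{S.model} gives the model and the results, and Section~\ref{S.ver} a verification lemma. The candidate strategy is constructed in Section~\ref{S.cand} and proved optimal in Section~\ref{S.opt}. Section~\ref{S.when} studies when extraordinary dividends are used. Section~\ref{S.all} treats arbitrary initial surplus, and Section~\ref{S.con} concludes.

\section{The model}\label{S.model}

\subsection{Surplus and dividends}

Let $B$ be a standard Brownian motion, and let $\mu,\sigma,\delta>0$. Fix a cap $\bar c\in(0,\infty]$ and put $I=[0,\bar c]\cap\R$. An extraordinary dividend $\Delta$ is worth $\beta\Delta-\chi$ to the owners, where $\beta\in(0,1]$ and $\chi\in(0,\infty]$. The value $\chi=\infty$ means that such dividends are not allowed.

Given an initial surplus $x\ge0$ and an initial rate $c\in I$, a strategy $\pi$ consists of:
\begin{enumerate}
\item an adapted, right-continuous, non-decreasing process $C$ with values in $I$ and $C(0)\ge C(0-):=c$;
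\item stopping times $T_1<T_2<\dots$ with no finite accumulation point (there may be finitely many), and amounts $\Delta_k\in[\chi/\beta,X(T_k-)]$ known at time $T_k$.
\end{enumerate}
Here the surplus and the time of ruin are
\[
X(t)=x+\mu t+\sigma B(t)-\int_0^tC(s)\,ds-\sum_{T_k\le t}\Delta_k,\qquad \tau=\inf\{t\ge0:X(t)\le0\},
\]
with $X(0-)=x$. Amounts below $\chi/\beta$ have negative net value, so nothing is lost by excluding them.

\subsection{The expected present value of dividends until ruin}

We maximise
\[
J(x,c;\pi)=\E\Big[\int_0^\tau e^{-\delta t}C(t)\,dt+\sum_{T_k\le\tau}e^{-\delta T_k}(\beta\Delta_k-\chi)\Big],\qquad V(x,c)=\sup_\pi J(x,c;\pi).
\]

\begin{remark}
The regular stream may be credited to a separate account that earns interest $\delta$ and is emptied at periodic dates. This leaves $J$ unchanged. At equally spaced dates before ruin, the resulting payments are non-decreasing.
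\end{remark}

From now on we measure time in units of $1/\delta$ and money in units of $\sigma/\sqrt{2\delta}$. Thus
\[
\delta=1,\qquad\sigma^2=2,
\]
and $\mu$ and $\chi$ stand for the original $\mu\sqrt{2/\delta}/\sigma$ and $\chi\sqrt{2\delta}/\sigma$. We assume throughout that
\begin{equation}\label{E.cap}
\mu\bar c>1.
\end{equation}
Smaller caps are covered by Remark~\ref{R.small}.

\subsection{Definition of relevant dividend strategies}

\begin{definition}
Let $c\le c^*\le\bar c$, let $\xi$ be positive, continuous and strictly increasing on $[c,c^*]\cap\R$, and let $0<a<b$. The \emph{two-stage $(\xi,c^*,a,b)$ strategy} acts as follows until ruin.
\begin{enumerate}
\item Until the surplus reaches $\xi(c^*)$, it pays no extraordinary dividend, and
\[
C(t)=\xi^{-1}\Big(\xi(c)\vee\max_{s\le t}X(s)\Big).
\]
\item Afterwards $C\equiv c^*$, and it pays $b-a$ each time the surplus reaches $b$.
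\end{enumerate}
The first stage is absent if $c^*=c$, and the second if $c^*=\infty$. If $\chi=\infty$, we set $b=\infty$ and $a$ plays no role. We call $c^*$ the \emph{terminal rate}.
\end{definition}

\subsection{Main results}

Section~\ref{S.cand} defines an elementary function $\varphi(x;c,p)$, and from it functions $H(c,p)$ and $q(c)$. It then constructs a solution $p(\cdot)$ of
\begin{equation}\label{E.obst}
\min\big\{-p'(c)-H(c,p(c)),\ p(c)-q(c)\big\}=0\quad\text{a.e.},\qquad p(\bar c)=q(\bar c).
\end{equation}
For $\bar c=\infty$, the solution meant is the limit of those with finite caps. Let $\Gamma=\{c\in I:p(c)=q(c)\}$. The solution determines a level $\xi(c)$ for $c\notin\Gamma$, and levels $a(c)<b(c)$ for $c\in\Gamma$. Put $\bar x(c)=\xi(c)$ for $c\notin\Gamma$, and $\bar x(c)=b(c)$ for $c\in\Gamma$.

\begin{theorem}\label{T.main}
Let $c\in I$ and $0\le x\le\bar x(c)$. Let $c^*=\min(\Gamma\cap[c,\infty))$, with $\min\emptyset=\infty$. Then
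\[
V(x,c)=\varphi(x;c,p(c)),
\]
and the two-stage $(\xi,c^*,a(c^*),b(c^*))$ strategy is optimal. Moreover:
\begin{enumerate}
\item if $c<c^*$, then $\xi$ extends to a real-analytic function on $[c,c^*]\cap\R$ with $\xi'>0$;
\item if $c<c^*<\bar c$, then $a(c^*)<\xi(c^*)<b(c^*)$;
\item the function $x\mapsto V(x,c)-x$ attains its maximum over $[0,\infty)$ at a point below $\bar x(c)$.
\end{enumerate}
\end{theorem}

By item 3, owners who choose the initial capital start in the region covered by the theorem.

The next two results locate the terminal rate of a company that starts with $c=0$. A superscript $R$ refers to the problem with regular dividends only and no cap, that is, $\chi=\bar c=\infty$. Define
\begin{equation}\label{E.chibar}
\bar\chi(\beta)=\sup_{c\ge0}\int_0^\infty\big(\beta-\varphi'(x;c,p^R(c))\big)^+dx,
\end{equation}
where the prime denotes the derivative in $x$.

\begin{theorem}\label{T.cost}
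Let $\bar c=\infty$ and $c=0$. The function $\bar\chi$ is finite, convex and non-decreasing. There is $\beta_0\in(0,1)$, depending only on $\mu$, such that $\bar\chi(\beta)>0$ exactly when $\beta>\beta_0$. The terminal rate is finite if and only if $\chi\le\bar\chi(\beta)$. We have $V(x,0)>V^R(x,0)$ for all small $x>0$ if and only if $\chi<\bar\chi(\beta)$.
\end{theorem}

\begin{theorem}\label{T.safe}
Let $\mu>e^{3/2}$ and $c=0$. Let $\ell$ be the larger root of $e^\ell=\mu(\ell-\frac12)$, and put $\eta=\big(2/(\ell-\frac12)+e^{-2\ell}\big)^{1/2}$. Suppose that
\begin{equation}\label{E.safe}
\eta<\beta<1,\qquad\chi<2\beta\arcosh(\beta/\eta)-2\sqrt{\beta^2-\eta^2}.
\end{equation}
Then the strategy of Theorem~\ref{T.main} is the same for all caps $\bar c\in[\mu,\infty]$, and
\[
\mu-\frac{1+\log\mu}{1-\beta}<c^*<\mu .
\]
For any fixed $\beta\in(0,1)$ and $\chi<\infty$, condition \eqref{E.safe} holds for all large $\mu$, and $c^*/\mu\to1$ as $\mu\to\infty$.
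\end{theorem}

\begin{theorem}\label{T.all}
Let $\chi<\infty$. For every $x\ge0$ and $c\in I$, $V(x,c)$ is the supremum of $J$ over the strategies with the following property: from the second extraordinary dividend onwards, the regular rate is constant and all extraordinary dividends have the same size. If the rate is restricted to a finite set, a strategy with this property is optimal.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Costs & Terminal rate & Optimal dividends\\
\midrule
$\chi>\bar\chi(\beta)$ & $c^*=\infty$ & regular only (Thm~\ref{T.cost})\\
$\chi\le\bar\chi(\beta)$ & $0\le c^*<\infty$ & extraordinary once $c^*$ is reached (Thm~\ref{T.cost})\\
\eqref{E.safe}, $(1-\beta)\mu\ge1+\log\mu$ & $0<c^*<\mu$ & both stages present (Thm~\ref{T.safe})\\
\bottomrule
\end{tabular}
\caption{Optimal strategies without a cap, for $c=0$ and $x\le\bar x(0)$. The third row is a special case of the second.}\label{Tab}
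\end{table}

Table~\ref{Tab} summarises the uncapped case. When volatility is small relative to earnings, a regular rate above $\mu$ turns a safe company into one that drifts towards ruin. It is then better to pay transaction costs, even with $\beta$ close to zero. The regular dividend distributes almost all of the expected earnings, and extraordinary dividends distribute the remainder and the windfalls.

\section{A verification lemma}\label{S.ver}

Write $\mathcal L_cf=f''+(\mu-c)f'-f$. Let $r=r(c)>0$ solve $r-1/r=c-\mu$. Then $r$ is increasing in $c$, and $\mathcal L_c$ annihilates $e^{rx}$ and $e^{-x/r}$. Paying the constant rate $c$ and nothing else has value $c(1-e^{-x/r})$.

\begin{lemma}\label{L.ver}
Let $\Phi:[0,\infty)\times I\to[0,\infty)$ be continuous, and suppose that:
\begin{enumerate}
\item $\Phi_x$ exists, is non-negative and bounded, and is locally Lipschitz in $x$;
\item $\mathcal L_c\Phi(\cdot,c)+c\le0$ a.e., for each $c$;
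\item $\Phi$ is non-increasing in $c$;
\item $\Phi(x,c)-\Phi(x-\Delta,c)\ge\beta\Delta-\chi$ for $0\le\Delta\le x$.
\end{enumerate}
Then $V\le\Phi$.
\end{lemma}

\begin{proof}
Freezing the rate over short time intervals removes the need for smoothness in $c$; see Appendix~\ref{A.ver}.
\end{proof}

The function $\Phi=x+\mu(1-e^{-x/r})$ satisfies $\mathcal L_c\Phi+c=-x$ and the other three conditions. Hence
\begin{equation}\label{E.upper}
V(x,c)\le x+\mu\big(1-e^{-x/r(c)}\big).
\end{equation}

\section{The two-stage strategy}\label{S.cand}

\subsection{Value function}

Define
\[
W(x)=\frac{e^{rx}-e^{-x/r}}{r+1/r},\qquad\psi(x)=e^{(\mu-c)x}W(x)=\frac{e^{x/r}-e^{-rx}}{r+1/r}.
\]
Both functions vanish at $0$ and have positive derivatives. They satisfy $\mathcal L_cW=0$ and $\mathcal L_c^*\psi=0$, where $\mathcal L_c^*g=g''-(\mu-c)g'-g$. If $f(0)=g(0)=0$, then
\begin{equation}\label{E.green}
\int_0^x\big(g\,\mathcal L_cf-f\,\mathcal L_c^*g\big)=\big(gf'-g'f+(\mu-c)fg\big)(x).
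\end{equation}
For $g=\psi$ the right-hand side equals $\psi W\,(f/W)'$.

As in Albrecher et al.\ (2022), we look for the value at low surplus among the solutions of $\mathcal L_c\varphi+c=0$ with $\varphi(0)=0$. The solution with $\varphi'(0)=p$ is
\[
\varphi(x;c,p)=c(1-e^{-x/r})+(p-c/r)W(x).
\]
We work in $\mathcal E=\{(c,p):c\ge0,\ p\ge c/r,\ p>0\}$, and open sets are understood relative to $\mathcal E$. There $\varphi'$ is a combination of $e^{rx}$ with a non-negative coefficient and $e^{-x/r}$ with a positive one. So $\varphi'$ is positive and strictly convex, and
\begin{equation}\label{E.basic}
\varphi'\ge(c/r)e^{-x/r},\qquad\varphi''\ge-\varphi'/r.
\end{equation}

\subsection{Raising the regular dividend}

Let $O=\{(c,p)\in\mathcal E:p>1,\ \inf\varphi'<1\}$, an open set. On $O$ we have $\{\varphi'<1\}=(y,z)$ with $0<y<z\le\infty$, and $z=\infty$ only if $p=c/r$. Put
\[
h=\frac{\partial_c\varphi}{W},\qquad N(x)=\int_0^x\psi\,(\varphi'-1),\qquad H(c,p)=\sup_{0\le x\le z}h(x),\qquad w=W\,(h-H).
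\]
The function $\partial_c\varphi$ vanishes at $x=0$ together with its derivative, and $\mathcal L_c\partial_c\varphi=\varphi'-1$. Hence $h$ is analytic in $(x,c,p)$ and $h(0)=0$. By \eqref{E.green},
\begin{equation}\label{E.h}
h'=\frac{N}{\psi W},\qquad\mathcal L_cw=\varphi'-1,\qquad w\le0\ \text{ on }[0,z].
\end{equation}
Since $\partial_p\varphi=W$, along a path $p(c)$ we have
\begin{equation}\label{E.total}
\frac{d}{dc}\varphi(x;c,p(c))=W(x)\big(h(x)+p'(c)\big).
\end{equation}
Thus $p'\le-H$ says that a higher commitment is never worth more on $[0,z]$. When $p'=-H$, the derivative \eqref{E.total} equals $w$.

The function $N$ increases on $(0,y)$, decreases on $(y,z)$ and increases afterwards. Let $n(c,p)=N(z)$, which is $-\infty$ if $z=\infty$, and define
\[
\Omega=\{(c,p)\in O:n<0\},\qquad S=\{(c,p)\in O:n\le0\}.
\]
On $\Omega$, $N$ has a unique zero $\xi=\xi(c,p)$ in $(y,z)$, and $\xi$ is the unique maximiser of $h$ on $[0,z]$. On $O\setminus\Omega$, the unique maximiser is $z$.

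\begin{lemma}\label{L.reg}
\begin{enumerate}
\item $\Omega$ is open, $\xi$ and $H$ are analytic on $\Omega$, and $H$ is locally Lipschitz on $O$.
\item For $c_1<\infty$ and $p_1>1$, the set $S\cap\{c\le c_1,\ p\ge p_1\}$ is compact.
\item On $\Omega$, $w$ increases strictly on $(y,\xi)$ and decreases strictly on $(\xi,z)$. On $O\setminus\Omega$, it increases strictly on $(y,z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Since $N'(\xi)<0$, the statements on $\Omega$ follow from the implicit function theorem and $H=h(\xi)$. Near a point of $O\setminus\Omega$, $z$ is finite and analytic because $\varphi''(z)>0$. So $H=\max_{0\le t\le1}h(tz)$ is Lipschitz there.

2. The set is bounded because $\varphi'\ge(p-c/r)\inf W'$. A point of $\mathcal E$ with $p>1$ lies in $S$ exactly when $N(x)\le0$ for some $x>0$. Consider a limit of points of the set. If it has $p=c/r$, it lies in $S$. Otherwise $\varphi'>1$ outside a compact subset of $(0,\infty)$, uniformly near the limit. The corresponding points $z$ then have a subsequential limit $x>0$, and $N(x)\le0$ at the limit.

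3. At a critical point of $w$ in $(y,z)$, \eqref{E.h} gives $w''=w+\varphi'-1<0$. So there is at most one such point, and $w$ increases before it and decreases after it. On $\Omega$ this point is $\xi$. On $O\setminus\Omega$ there is none, because $w(z)=0$ is the maximum of $w$ on $[0,z]$.
\end{proof}

The next lemma is the main step. It keeps solutions of $p'=-H$ inside $\Omega$ as $c$ decreases, and it shows that the curve is increasing.

\begin{lemma}\label{L.key}
Suppose that $p'(c)=-H(c,p(c))$ on an interval, with $(c,p(c))\in O$. Then:
\begin{enumerate}
\item $c\mapsto n(c,p(c))$ has a positive derivative at each of its zeros;
\item wherever $(c,p(c))\in\Omega$,
\begin{equation}\label{E.xi}
\frac{d}{dc}\,\xi(c,p(c))=\frac{2\int_0^\xi|w|\,\psi'}{\psi(\xi)\,(1-\varphi'(\xi))}>0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $c$, and suppose that $N(x_0)=0$ for some finite $x_0\in(0,z]$. Then $x_0$ is the maximiser of $h$ on $[0,z]$, and $h'(x_0)=0$. Hence
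\[
w(0)=w(x_0)=w'(x_0)=0,\qquad w<0\ \text{ on }(0,x_0).
\]
The function $g=\partial_c\psi$ satisfies $g(0)=0$ and $\mathcal L_c^*g=-\psi'$. We differentiate $N$ along the path with $x_0$ fixed. Using \eqref{E.h} and \eqref{E.total}, and then \eqref{E.green} and integration by parts, we get
\[
\frac{d}{dc}N(x_0;c,p(c))=\int_0^{x_0}g\,\mathcal L_cw+\int_0^{x_0}\psi\,w'=-2\int_0^{x_0}w\,\psi'>0 .
\]
For item 1, take $x_0=z$ and use $N'(z)=0$. For item 2, take $x_0=\xi$ and differentiate $N(\xi)=0$.
\end{proof}

\subsection{Paying extraordinary dividends}

Fixed costs enter through the area condition familiar from one-dimensional impulse control (Jeanblanc-Picqu\'e and Shiryaev, 1995; Paulsen, 2007). Let
\[
D(c,p)=\int_0^\infty\big(\beta-\varphi'(x;c,p)\big)^+dx .
\]
For $p>c/r$, $D$ is finite and continuously differentiable, and $\partial_pD<0$ where $D>0$. It vanishes for large $p$ and tends to infinity as $p\downarrow c/r$. For $\chi<\infty$ there is therefore a unique $q(c)>c/r$ with
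\[
D(c,q(c))=\chi,
\]
and $q$ is continuously differentiable. For $\chi=\infty$ we set $q(c)=c/r$. In both cases $D\le\chi$ if and only if $p\ge q(c)$. Since $c>r$ is equivalent to $\mu c>1$, we have $q(c)>1$ for $c>1/\mu$.

Let $\chi<\infty$ and $p=q(c)>1$. Then $(c,p)\in O$ and $\{\varphi'<\beta\}=(a,b)$, where $a=a(c)$ and $b=b(c)$ satisfy $y\le a<b\le z$ and
\begin{equation}\label{E.ab}
\varphi'(a)=\varphi'(b)=\beta,\qquad\varphi(b)-\varphi(a)=\beta(b-a)-\chi .
\end{equation}
Along a path through this point with slope $p'=-H$, \eqref{E.total} gives
\begin{equation}\label{E.dD}
\frac{d}{dc}D(c,p(c))=-\int_a^bw'=w(a)-w(b).
\end{equation}

\subsection{Choice of the candidate strategy}

\begin{proposition}\label{P.exist}
There is a locally Lipschitz, non-increasing function $p$ on $I$ with the following properties, where $\Gamma=\{p=q\}$.
\begin{enumerate}
\item $p\ge q$, $(c,p(c))\in O$, and $p'\le-H(c,p)$ a.e. If $\bar c<\infty$, then $\bar c\in\Gamma$.
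\item Let $c_0\notin\Gamma$ and $c^*=\min(\Gamma\cap[c_0,\infty))$. On $[c_0,c^*]\cap\R$ we have $(c,p(c))\in\Omega$ and $p'=-H(c,p)$. The functions $p$ and $\xi(c):=\xi(c,p(c))$ are analytic there, and $\xi'>0$.
\item In item 2, if $\chi<\infty$ and $c^*<\infty$, then $\xi(c^*)<b(c^*)$. If also $c^*<\bar c$, then $w(a)=w(b)$ at $c^*$, and $a(c^*)<\xi(c^*)$.
\item If $\chi=\infty$, then $\Gamma\subseteq\{\bar c\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We solve \eqref{E.obst} downwards from the cap. By \eqref{E.dD} and Lemma~\ref{L.reg}, the solution can leave the obstacle only at a point of $\Omega$. Lemma~\ref{L.key} then keeps it in $\Omega$. The details are in Appendix~\ref{A.exist}.
\end{proof}

\begin{remark}
If $c_0<c^*<\bar c$, the five numbers $(c^*,p,a,\xi,b)$ solve five equations: the three in \eqref{E.ab}, $N(\xi)=0$ and $w(a)=w(b)$. The last says that the marginal cost of commitment, $-w$, is the same just before and just after an extraordinary dividend. We do not claim that this system has a unique solution. Equation \eqref{E.obst} selects the right one.
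\end{remark}

\section{Optimality of the two-stage strategy}\label{S.opt}

\begin{proof}[Proof of Theorem~\ref{T.main}]
Take $p$ from Proposition~\ref{P.exist}, and write $v(x,c)=\varphi(x;c,p(c))$. Items 1 and 2 of the theorem are contained in that proposition.

\emph{Upper bound.} With $z=z(c,p(c))$, define
\begin{equation}\label{E.Phi}
\Phi(x,c)=v(x\wedge z,c)+(x-z)^+=x+\int_0^{x\wedge z}(\varphi'-1).
\end{equation}
We check the conditions of Lemma~\ref{L.ver}. The first holds with $0\le\Phi_x\le p(0)$, since $\varphi'(z)=1$ when $z$ is finite. The second holds with equality below $z$. Above $z$,
\[
\mathcal L_c\Phi+c=\mu-\Phi\le\mu-\varphi(z)=-\varphi''(z)<0.
\]
The integrand in \eqref{E.Phi} vanishes at $z$. So $\Phi(x,\cdot)$ is locally Lipschitz, with a.e.\ derivative
\[
W(x\wedge z)\big(h(x\wedge z)+p'\big)\le0.
\]
This gives the third condition. The fourth follows from $\int_0^\infty(\beta-\Phi_x)^+dx=D(c,p(c))\le\chi$. Hence $V\le\Phi$ everywhere. Since $\bar x(c)\le z$, we have $\Phi=v$ for $x\le\bar x(c)$.

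\emph{Second stage.} Let $c\in\Gamma$ and $x\le b(c)$. If $\chi=\infty$, then $v=c(1-e^{-x/r})$ is the value of the constant rate. If $\chi<\infty$, the second stage keeps the surplus in $[0,b]$, where $\mathcal L_cv+c=0$. By \eqref{E.ab}, each payment lowers $v$ by exactly its net value. It\^o's formula gives $J=v$.

\emph{First stage.} Let $c\notin\Gamma$ and $x\le\xi(c)$, and fix a finite $u\in(c,c^*]$. Let $k$ be the inverse of $\xi$ on $[\xi(c),\xi(u)]$, extended by constants. It is Lipschitz, so the equation
\[
dX(t)=(\mu-C(t))\,dt+\sqrt2\,dB(t),\qquad C(t)=k\big(\max_{s\le t}X(s)\big),
\]
has a unique strong solution. Let $\theta_u$ be the time at which $X$ reaches $\xi(u)$. Up to $\theta_u\wedge\tau$, the process $C$ is continuous and increases only when $X=\xi(C)$. There $\partial_cv=w(\xi)=0$. It\^o's formula therefore gives
\begin{equation}\label{E.stage}
v(x,c)=\E\int_0^{\theta_u\wedge\tau}e^{-t}C(t)\,dt+\varepsilon(u)\,v(\xi(u),u),\qquad\varepsilon(u):=\E\big[e^{-\theta_u};\theta_u<\tau\big].
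\end{equation}

If $c^*<\infty$, take $u=c^*$. Since $\xi(c^*)<b(c^*)$, the second stage has value $v(\xi(c^*),c^*)$, and so $J=v$.

If $c^*=\infty$, the solutions for different $u$ agree up to $\theta_u$. Appendix~\ref{A.expl} shows that
\begin{equation}\label{E.noexp}
\varepsilon(u)\,\xi(u)\to0\qquad(u\to\infty).
\end{equation}
In particular $\varepsilon(u)\to0$. So, almost surely, the rate does not explode at any finite time up to and including ruin, and the strategy is admissible. As $v(\xi(u),u)\le p(0)\xi(u)$, letting $u\to\infty$ in \eqref{E.stage} gives $J=v$.

Finally, $\Phi(x,c)-x$ is largest at $x=y<\bar x(c)$, where $V=\Phi$. This proves item 3.
\end{proof}

The theorem gives $p(c)=V_x(0+,c)$. Hence the function in Proposition~\ref{P.exist} is unique.

\begin{remark}\label{R.small}
For a finite cap, \eqref{E.cap} is used only to ensure that $q(\bar c)>1$. If $q(\bar c)\le1$, let $U=\varphi(\cdot;\bar c,q(\bar c))$ up to $b=\sup\{\varphi'<\beta\}$, continued with slope $\beta$. Then $U'\le1$, and Lemma~\ref{L.ver} applies to $\Phi(x,c)=U(x)$. It is optimal to move to the cap at once, and to pay down to $\inf\{\varphi'<\beta\}$ whenever the surplus is at least $b$.
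\end{remark}

\section{When are extraordinary dividends used?}\label{S.when}

\subsection{The critical fixed cost}

\begin{proof}[Proof of Theorem~\ref{T.cost}]
Consider first $\varphi=\varphi(\cdot;c,p^R(c))$. By Proposition~\ref{P.exist}(4), $p^R(c)>c/r$, so $z<\infty$. The upper bound in Section~\ref{S.opt} gives
\[
\varphi(z)\ge V^R(z,c)\ge\lim_{u\to\infty}u\big(1-e^{-z/r(u)}\big)=z .
\]
Also $y\le\varphi(y)=\mu+\varphi''(y)<\mu$, and $\varphi(y)=V^R(y,c)\le y+\mu y/r$ by \eqref{E.upper}. Therefore
\begin{equation}\label{E.dip}
D(c,p^R(c))\le\int_y^z(1-\varphi')=\big(\varphi(y)-y\big)-\big(\varphi(z)-z\big)\le\frac{\mu^2}{r(c)} .
\end{equation}
The right-hand side tends to $0$ as $c\to\infty$. So the supremum in \eqref{E.chibar} is finite and attained. It is convex and non-decreasing in $\beta$, and it is positive exactly when
\[
\beta>\beta_0:=\inf_{c,x}\varphi'(x;c,p^R(c)).
\]
We have $\beta_0<1$ because $(c,p^R(c))\in O$. Suppose that $\varphi'(x_0)\le\frac14$ for some $x_0$. By \eqref{E.basic} and $\varphi'(0)>1$, we then have $\varphi'\le\frac12$ on $[x_0-r\log2,x_0]\subset(0,\infty)$. So \eqref{E.dip} gives $r^2\log2\le2\mu^2$. This confines $c$ to a compact interval, on which $\min\varphi'$ is continuous and positive. Hence $\beta_0>0$.

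Since $V^R\le V$, we have $p^R\le p$. If some $c$ lies in $\Gamma$, then $p^R(c)\le q(c)$, and so $\bar\chi(\beta)\ge D(c,p^R(c))\ge\chi$. If $\Gamma$ is empty, the optimal strategies of Theorem~\ref{T.main} pay no extraordinary dividend. Then $p^R=p>q$ everywhere, and $\bar\chi(\beta)<\chi$ because the supremum is attained. This proves the statement on the terminal rate.

If $\chi\ge\bar\chi(\beta)$, the function \eqref{E.Phi} built from $p^R$ satisfies Lemma~\ref{L.ver} with fixed cost $\chi$. So $V=V^R$ for small $x$. If $\chi<\bar\chi(\beta)$, then $p(c)\ge q(c)>p^R(c)$ for some $c$. Now $p-p^R\ge0$ and $(p-p^R)'\le H(c,p^R)-H(c,p)$ a.e. By Gronwall's inequality, $p(0)=p^R(0)$ would force $p\equiv p^R$. Hence $p(0)>p^R(0)$, and $V(x,0)>V^R(x,0)$ for small $x>0$.
\end{proof}

\subsection{The terminal rate of a safe company}

\begin{proof}[Proof of Theorem~\ref{T.safe}]
At the rate $c=\mu$ we have $r=1$, $W=\psi=\sinh$, and $\varphi'=\mu e^{-x}+A\cosh x$ with $A=p-\mu\ge0$. Let $(\mu,p)\in S$, so that $N(x)\le0$ for some $x>y\ge\log\mu$. Put $s=2(\cosh x-1)\le e^x$. Since $\sinh x\ge s/2$,
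\[
0\ge2N(x)=\mu\Big(x-\frac{1-e^{-2x}}2\Big)+A\sinh^2x-s\ge\mu\big(x-\tfrac12\big)+\frac{As^2}4-s .
\]
Thus $e^x\ge\mu(x-\frac12)$. The function $e^x-\mu(x-\frac12)$ is negative at $\log\mu$ and increases afterwards, so $x\ge\ell$. It follows that
\[
A\le\frac{4(s-e^\ell)}{s^2}\le e^{-\ell}.
\]
For $A=e^{-\ell}$ we have $\varphi'(x)=\eta\cosh(x-x_0)$ for some $x_0>0$, and $\varphi'(0)>\beta$. As $D$ is non-increasing in $p$, \eqref{E.safe} gives
\[
D(\mu,p)\ge2\beta\arcosh(\beta/\eta)-2\sqrt{\beta^2-\eta^2}>\chi\qquad\text{for all }(\mu,p)\in S .
\]
But $D(\mu,p(\mu))\le\chi$, so $(\mu,p(\mu))\notin S$. By Lemma~\ref{L.reg}(2) and Proposition~\ref{P.exist}(2), every rate in $I$ close to $\mu$ belongs to $\Gamma$. Hence $c^*<\mu$.

Since $\mu\in\Gamma$, the strategies of Theorem~\ref{T.main} that start at a rate $c\le\mu$ never exceed $\mu$. So $p(c)=V_x(0+,c)$ is the same on $[0,\mu]$ as for the cap $\bar c=\mu$, and so is the strategy.

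For the lower bound, we evaluate at the rate $c^*$. Since $\varphi''(a)<0$,
\[
\varphi(a)=\varphi''(a)+\beta(\mu-c^*)+c^*<\mu-(1-\beta)(\mu-c^*).
\]
The function $\Phi(\cdot,c^*)$ is increasing and has slope at most $1$ beyond $a$. So $V(x,c^*)\le\varphi(a)+x$ for all $x$. Paying the constant rate $\mu$ shows that $V(\log\mu,c^*)\ge\mu-1$. Together these give $(1-\beta)(\mu-c^*)<1+\log\mu$.

Finally, $\eta\to0$ as $\mu\to\infty$, and the bound on $\chi$ in \eqref{E.safe} tends to infinity.
\end{proof}

\subsection{Numerical illustration}

The baseline of Avanzi et al.\ (2021) for a profitable company is $(\mu,\sigma,\delta,\beta,\chi)=(1,0.3,0.15,0.9,0.01)$ in the original units. In our units, $\mu\approx12.17$ and $\chi\approx0.018$. Then $\ell\approx3.645$ and $\eta\approx0.798$, and the bound on $\chi$ in \eqref{E.safe} is about $0.068$. Theorem~\ref{T.safe} therefore applies. Even without a cap, this company freezes its regular dividend below its expected earnings and then pays extraordinary dividends.

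\section{The case of an arbitrary initial surplus}\label{S.all}

\begin{proposition}\label{P.finite}
Let $\chi<\infty$, and restrict the rate to a finite set. From every initial state there is an optimal strategy with the property stated in Theorem~\ref{T.all}.
\end{proposition}

\begin{proof}
At a given rate, the set of surplus levels at which the company waits may have several components. We show that an extraordinary dividend leads to ruin or into the lowest component, and that later increases of the rate never lead out of it; see Appendix~\ref{A.finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T.all}]
Take any strategy and a finite $m\in[c,\bar c]$. Round $C\wedge m$ down to a finite grid of mesh $h$ that contains $c$. This raises the surplus, so the extraordinary dividends paid up to the original ruin time remain feasible. The loss in $J$ is at most
\[
h+\E\int_0^\tau e^{-t}(C(t)-m)^+dt.
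\]
This can be made arbitrarily small, since $J$ is finite by \eqref{E.upper}. Now apply Proposition~\ref{P.finite} to the grid.
\end{proof}

\section{Conclusion}\label{S.con}

When regular dividends cannot be cut, extraordinary dividends can be valuable even if regular ones are free and always available. For a Brownian company that starts below the threshold $\bar x$, the optimal regular dividend follows the record surplus up to a terminal rate, and extraordinary dividends begin only afterwards. An explicit description above the threshold remains open, as does the case in which cuts are allowed at a price.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Albrecher, H., Azcue, P., Muler, N., 2020. Optimal ratcheting of dividends in insurance. SIAM J. Control Optim. 58.
\item Albrecher, H., Azcue, P., Muler, N., 2022. Optimal ratcheting of dividends in a Brownian risk model. SIAM J. Financial Math. 13. arXiv:2012.10632.
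\item Albrecher, H., Azcue, P., Muler, N., 2023. Optimal dividends under a drawdown constraint and a curious square-root rule. Finance Stoch. 27.
\item Albrecher, H., B\"auerle, N., Bladt, M., 2018. Dividends: from refracting to ratcheting. Insurance Math. Econom. 83.
\item Avanzi, B., Lau, H., Wong, B., 2021. On the optimality of joint periodic and extraordinary dividend strategies. European J. Oper. Res. 295. arXiv:2006.00717.
\item Avanzi, B., P\'erez, J.-L., Wong, B., Yamazaki, K., 2017. On optimal joint reflective and refractive dividend strategies in spectrally positive L\'evy models. Insurance Math. Econom. 72.
\item Avanzi, B., Tu, V., Wong, B., 2016a. On the interface between optimal periodic and continuous dividend strategies in the presence of transaction costs. ASTIN Bull. 46.
\item Avanzi, B., Tu, V., Wong, B., 2016b. A note on realistic dividends in actuarial surplus models. Risks 4.
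\item Boonen, T.J., Dela Vega, E.J.C., 2024. Optimal ratcheting of dividends with irreversible reinsurance. arXiv:2408.16989.
\item Dayanik, S., Karatzas, I., 2003. On the optimal stopping problem for one-dimensional diffusions. Stochastic Process. Appl. 107.
\item Dybvig, P.H., 1995. Dusenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living. Rev. Econom. Stud. 62.
\item Guan, C., Xu, Z.Q., 2024. Optimal ratcheting of dividend payout under Brownian motion surplus. SIAM J. Control Optim. 62. arXiv:2308.15048.
\item Guan, C., Xu, Z.Q., 2026. Dividend ratcheting and capital injection under the Cram\'er--Lundberg model: strong solution and optimal strategy. arXiv:2604.04641.
\item Jagannathan, M., Stephens, C.P., Weisbach, M.S., 2000. Financial flexibility and the choice between dividends and stock repurchases. J. Financial Econom. 57.
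\item Jeanblanc-Picqu\'e, M., Shiryaev, A.N., 1995. Optimization of the flow of dividends. Russian Math. Surveys 50.
\item Lintner, J., 1956. Distribution of incomes of corporations among dividends, retained earnings, and taxes. Amer. Econom. Rev. 46.
\item \O ksendal, B., Sulem, A., 2007. Applied Stochastic Control of Jump Diffusions, 2nd ed. Springer.
\item Paulsen, J., 2007. Optimal dividend payments until ruin of diffusion processes when payments are subject to both fixed and proportional costs. Adv. in Appl. Probab. 39.
\item P\'erez, J.-L., Yamazaki, K., 2020. Optimality of hybrid continuous and periodic barrier strategies in the dual model. Appl. Math. Optim. 82. arXiv:1612.02444.
\end{list}}

\appendix

\section{Proof of Lemma~\ref{L.ver}}\label{A.ver}

Replacing $C$ by $C\wedge m$, for $m\ge c$, raises the surplus and keeps the payments feasible. All rewards are non-negative. By monotone convergence, it therefore suffices to treat strategies with $C\le m<\infty$.

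For $h>0$, let $C^h(t)=C(kh-)$ on $[kh,(k+1)h)$. On each of these intervals we apply It\^o's formula to $e^{-t}\Phi(X(t),C^h(t))$, stopped at $\tau$ and conditionally on the past at time $kh$. Condition 1 permits this and makes the stochastic integral a martingale. By conditions 1 and 2,
\[
\mathcal L_{C}\Phi(\cdot,C^h)+C=\mathcal L_{C^h}\Phi(\cdot,C^h)+C^h+(C-C^h)(1-\Phi_x)\le C-C^h .
\]
By condition 3, updating $C^h$ does not increase $\Phi$. By condition 4, a payment $\Delta$ lowers $\Phi$ by at least $\beta\Delta-\chi$. Summing over the intervals and using $\Phi\ge0$, we obtain
\[
J(x,c;\pi)\le\Phi(x,c)+\E\int_0^\infty(C-C^h)\,dt\le\Phi(x,c)+hm .
\]
Let $h\downarrow0$.\qed

\section{Proof of Proposition~\ref{P.exist}}\label{A.exist}

For finite $u$ with $q(u)>1$, define
\[
\mathcal K_u=\big\{(c,p):0\le c\le u,\ p\ge q(c)\vee q(u),\text{ and }p=q(c)\text{ or }(c,p)\in S\big\}.
\]
By Lemma~\ref{L.reg}(2), this is a compact subset of $O$.

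\emph{Step 1: construction for $\bar c<\infty$.} Choose a bounded Lipschitz function $\widetilde H\ge0$ on $\R^2$ that equals $H$ on a neighbourhood of $\mathcal K_{\bar c}$ in $\mathcal E$. Picard iteration gives a continuous solution of
\[
p(c)=\max_{c\le u\le\bar c}\Big\{q(u)+\int_c^u\widetilde H(s,p(s))\,ds\Big\}.
\]
The function $p(c)+\int_0^c\widetilde H$ is the maximum of $q(u)+\int_0^u\widetilde H$ over $u\in[c,\bar c]$. It is therefore Lipschitz, non-increasing, and locally constant outside $\Gamma$. So $p'\le-\widetilde H$ a.e., with equality outside $\Gamma$. Also $\bar c\in\Gamma$ and $p(c)\ge q(c)\vee q(\bar c)$. In particular, $(c,p(c))\in\mathcal K_{\bar c}$ for $c\in\Gamma$.

\emph{Step 2: leaving the obstacle.} Let $c_0$ and $c^*<\infty$ be as in item 2. Just to the left of $c^*$ we have $\widetilde H=H$, so the left derivative of $p$ at $c^*$ is $-H$. We claim that $(c^*,p(c^*))\in\Omega$. If $\chi=\infty$, this holds because $z=\infty$. If $\chi<\infty$, then $D(c,p(c))\le\chi$, with equality at $c^*$. So \eqref{E.dD} gives $w(a)\ge w(b)$ at $c^*$. Since $y\le a<b\le z$, Lemma~\ref{L.reg}(3) proves the claim. It also shows that $\xi(c^*)<b(c^*)$.

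\emph{Step 3: staying in $\Omega$.} Let $c_1$ be the infimum of those $c\in[c_0,c^*]$ for which the graph of $p$ over $[c,c^*]$ lies in $\Omega$. Since $\Omega$ is open, $c_1<c^*$. The graph over $[c_1,c^*]$ lies in $S\cap\mathcal K_{\bar c}$, so $p'=-H$ there. If $n$ vanished at $c_1$, Lemma~\ref{L.key}(1) would make it positive just to the right of $c_1$, which is false. Hence $(c_1,p(c_1))\in\Omega$, and $c_1=c_0$ by openness.

The whole graph of $p$ thus lies in $\mathcal K_{\bar c}$, where $\widetilde H=H$. Analyticity follows from Lemma~\ref{L.reg}(1), and $\xi'>0$ from \eqref{E.xi}. This proves items 1 and 2 for finite caps.

\emph{Step 4: the case $\bar c=\infty$.} Let $p_m$ be the function just constructed for the cap $m$. For $m\ge u>1/\mu$, its graph over $[0,u]$ lies in $\mathcal K_u$, and $p_m'$ equals $q'$ or $-H$ almost everywhere. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function $p$, which satisfies item 1.

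Near any $c\notin\Gamma$ we have $p_m>q$ for large $m$ in the subsequence. Hence $p'=-H$ and $(c,p(c))\in S$ on the open set $I\setminus\Gamma$. Lemma~\ref{L.key}(1) excludes $n=0$ on this set, since $n$ would then be positive slightly to the right. At a finite $c^*$, the argument of Step 2 applies unchanged. This proves item 2. By the uniqueness noted in Section~\ref{S.opt}, the whole family $p_m$ converges.

\emph{Step 5: items 3 and 4.} Let $c\in\Gamma$ with $c<\bar c$. Since $q\le p$, $q(c)=p(c)$ and $p'\le-H$, we have $q'(c)\le-H$. At a point $c^*$ as in item 3, comparison from the left gives $q'(c^*)\ge-H$. So $q'(c^*)=-H$ if $c^*<\bar c$. Differentiating $D(c,q(c))=\chi$ and using \eqref{E.dD} gives $w(a)=w(b)$. Then $a<\xi$ by Lemma~\ref{L.reg}(3).

If $\chi=\infty$, then at $c\in\Gamma$ formula \eqref{E.total} gives
\[
W(x)\big(h(x)+q'(c)\big)=\frac{d}{dc}\Big[c\big(1-e^{-x/r}\big)\Big]\to1\qquad(x\to\infty).
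\]
Hence $q'(c)>-H$, which forces $c=\bar c$.\qed

\section{Proof of Equation \eqref{E.noexp}}\label{A.expl}

Denote the initial rate by $c_0$, and put
\[
G(x,c)=\exp\Big(r(c)\big(x-\xi(c)\big)+\int_{c_0}^cr\,d\xi\Big).
\]
Then $\mathcal L_cG=0$, and $\partial_cG=0$ at $x=\xi(c)$. So $e^{-t}G(X(t),C(t))$, stopped at $\theta_u\wedge\tau$, is a bounded positive martingale that starts at a value of at most $1$. Therefore
\[
\varepsilon(u)\le\exp\Big(-\int_{c_0}^ur\,d\xi\Big).
\]
If $\xi$ is unbounded, \eqref{E.noexp} follows from $r\ge r(c_0)$. Suppose that $\xi$ is bounded. Since $r\sim c$, it suffices to show that $\xi'(c)\ge\kappa r^{-2}$ for some $\kappa>0$ and all large $c$.

For large $c$ we have $c\ge r$, so \eqref{E.basic} gives $1-\varphi'(\xi)\le\xi/r$. Also $\psi'(x)/\psi(\xi)\ge e^{-\xi/r}/r$ for $x\ge0$. By \eqref{E.xi},
\begin{equation}\label{E.xilow}
\xi'\ge\frac{2e^{-\xi/r}}{\xi}\int_0^\xi|w| .
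\end{equation}
On $[0,\mu/2]$, for large $c$,
\[
\varphi'-1\ge\frac cr\,e^{-x/r}-1=\frac{\mu-x}r+O(r^{-2})\ge\frac\mu{4r}.
\]
Thus $\mu/2<y<\xi$, and $\mathcal L_c(-w)\le-\mu/(4r)$ on this interval. The function $f(x)=x(\mu/2-x)/(4r^2)$ vanishes at both ends, and $|\mathcal L_cf|\le\mu/(8r)+O(r^{-2})$. The maximum principle gives $-w\ge f$ on $[0,\mu/2]$ for large $c$. Substituting in \eqref{E.xilow} completes the proof.\qed

\section{Proof of Proposition~\ref{P.finite}}\label{A.finite}

Let the rates be $c_0<\dots<c_m$, and let $V_0\ge\dots\ge V_m$ be the corresponding value functions. They are non-decreasing in $x$. Write $\mathcal L_i$ and $\psi_i$ for the operator and the function $\psi$ at the rate $c_i$. Put
\[
\mathcal MV_i(x)=\max_{0\le a\le x}\{V_i(a)+\beta(x-a)\}-\chi,\qquad G_i=V_{i+1}\vee\mathcal MV_i\quad(i<m),\qquad G_m=\mathcal MV_m .
\]

We use the standard representation of impulse control by iterated optimal stopping (\O ksendal and Sulem, 2007, Chapter 7). The values with a bounded number of actions increase to $V_i$. In the limit, $V_i$ is the value of stopping the surplus with drift $\mu-c_i$, absorbed at $0$, with running reward $c_i$ and terminal reward $G_i$. By the theory of one-dimensional optimal stopping (Dayanik and Karatzas, 2003) and by \eqref{E.upper}, $V_i$ is continuous, $V_i(0)=0$ and $V_i\ge G_i$. Moreover, in the sense of distributions,
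\begin{equation}\label{E.dpp}
\mathcal L_iV_i+c_i\le0\ \text{ on }(0,\infty),\qquad\text{with equality on }\mathcal W_i:=\{x>0:V_i(x)>G_i(x)\}.
\end{equation}

Call $x>0$ a \emph{payment point} for $i$ if $V_i(x)=\mathcal MV_i(x)$. Any maximiser $a$, necessarily below $x$, is a \emph{target}. Call $x>0$ a \emph{raising point} if it is neither a payment point nor in $\mathcal W_i$. Let $j(x,i)$ be the largest $j$ with $V_j(x)=V_i(x)$.

If $x$ is a payment point for $i$ with target $a$, then for every $j$,
\begin{equation}\label{E.P}
(V_j-V_i)(x)\ge(V_j-V_i)(a),\quad\text{strictly unless $x$ is a payment point for $j$.}
\end{equation}
In particular, $x$ is also a payment point for each $j<i$ with $V_j(x)=V_i(x)$. Consequently, a raising point $x$ for $i$ belongs to $\mathcal W_k$, where $k=j(x,i)>i$.

\emph{Step 1: slopes.} This step adapts the slope bounds for pure ratcheting in Albrecher et al.\ (2022) and Guan and Xu (2024). By \eqref{E.dpp}, $V_i'$ is locally of bounded variation and can jump only downwards. At a payment point, $V_i$ is touched from below by a line of slope $\beta$. At a raising point $x$, it is touched from below by $V_k$, $k=j(x,i)$, which is smooth near $x$. Hence $V_i$ is continuously differentiable, and $V_i'=\beta$ at payment points. Near a raising point,
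\[
\mathcal L_i(V_i-V_k)\le(c_k-c_i)(1-V_k').
\]
If $V_k'(x)>1$, the function $V_i-V_k$ would be strictly concave near its minimum point $x$, which is impossible. So $V_i'\le1$ outside $\mathcal W_i$.

Every component of $\mathcal W_i$ is bounded. Indeed, on an unbounded component \eqref{E.upper} and \eqref{E.dpp} would make $V_i$ bounded, whereas $V_i(x)\ge\beta x-\chi$. Let $x_i=\inf((0,\infty)\setminus\mathcal W_i)$, so that $(0,x_i)$ is the lowest component if $x_i>0$. On each component $\mathcal L_iV_i'=0$, so $V_i'$ has no positive interior maximum. It follows that
\begin{equation}\label{E.init}
\{V_i'>1\}\text{ is empty or is an interval }(0,y_i)\text{ with }y_i\le x_i .
\end{equation}

\emph{Step 2: if $x$ is a payment point for $i$ with target $a>0$, and $j=j(a,i)$, then $a<x_j$.} We have
\[
V_j(x)\ge V_j(a)+\beta(x-a)-\chi=V_i(x)\ge V_j(x).
\]
So $x$ is a payment point for $j$ with target $a$. The point $a$ is not a payment point for $j$, since merging the two payments would save $\chi$. Hence $a$ lies in a component $(x',x'')$ of $\mathcal W_j$, with $x''\le x$.

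Suppose that $x'>0$. As $a$ maximises $V_j(s)-\beta s$ on $[0,x]$, we have $V_j'(a)=\beta$ and $V_j''(a)\le0$. The equation $\mathcal L_jV_j'=0$ then gives $V_j'>\beta$ on $[x',a)$. So $x'$ is a raising point, and $j<m$.

The function $u=V_j-V_{j+1}$ is positive on $(x',x'')$ and vanishes at $x'$. The point $x''$ is either a raising point or a payment point with target $a$. In both cases $u(x'')\le u(a)$, using \eqref{E.P} in the second. Thus $u$ has a positive interior maximum. This is impossible, because \eqref{E.dpp} and \eqref{E.init} give
\[
\mathcal L_{j+1}u\ge(c_{j+1}-c_j)(1-V_j')\ge0\qquad\text{on }(x',x'').
\]
Therefore $x'=0$, as claimed.

\emph{Step 3: if $x_i>0$ is a raising point for $i$, and $k=j(x_i,i)$, then $x_i<x_k$.} We use downward induction on $i$; there are no raising points for $i=m$. Since $x_i\in\mathcal W_k$, it suffices to exclude $x_k<x_i$, so suppose that this holds. The function $u=V_i-V_k$ is positive on $(0,x_i)$ and satisfies
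\begin{equation}\label{E.u}
u(0)=u(x_i)=u'(x_i)=0,\qquad\mathcal L_iu\ge(c_k-c_i)(1-V_k')\ \text{ on }(0,x_i).
\end{equation}
If $V_k'\le1$ on some interval $(a,x_i)$, then $e^{(\mu-c_i)x}u'(x)$ increases to $0$ there, and so $u$ is non-increasing on $[a,x_i]$. This cannot happen with $a=0$. Hence $x_k>0$ by \eqref{E.init}.

Suppose that $x_k$ is a payment point for $k$, with target $a$. Then $V_k'(a+)\le\beta$, and \eqref{E.init} gives $V_k'\le1$ beyond $a$. So $u(x_k)\le u(a)$. This contradicts \eqref{E.P}, because $x_k\in\mathcal W_i$.

Suppose instead that $x_k$ is a raising point for $k$, and let $l=j(x_k,k)$. By induction, $x_k<x_l$. So $f=V_k-V_l$ satisfies $\mathcal L_lf=(c_l-c_k)(1-V_k')$ on $(0,x_k)$, and $f(0)=f(x_k)=f'(x_k)=0$. By \eqref{E.green},
\[
\int_0^{x_k}\psi_l\,(1-V_k')=0 .
\]
The ratio $\psi_i/\psi_l$ is strictly increasing. Indeed, $\omega=\psi_i'\psi_l-\psi_i\psi_l'$ satisfies $\omega(0)=0$ and $\omega'=(\mu-c_i)\omega+(c_l-c_i)\psi_i\psi_l'$, so $\omega>0$ on $(0,\infty)$. The function $1-V_k'$ is not identically zero on $(0,x_k)$, and by \eqref{E.init} it changes sign only from negative to positive. Hence $\int_0^{x_k}\psi_i(1-V_k')>0$. Since $V_k'\le1$ beyond $x_k$, \eqref{E.green} and \eqref{E.u} now give the contradiction
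\[
0=\int_0^{x_i}\psi_i\,\mathcal L_iu\ge(c_k-c_i)\int_0^{x_i}\psi_i\,(1-V_k')>0 .
\]

\emph{Step 4: the strategy.} At the rate $c_i$, wait while the surplus is in $\mathcal W_i$. At a raising point $x$, move to the rate with index $j(x,i)$. At a payment point, pay down to the smallest target $a$; if $a>0$, move to the rate with index $j(a,i)$.

By Step 2, the first payment leads to ruin or to a rate $c_j$ with surplus in $(0,x_j)$. The next action then takes place at $x_j$. If $x_j$ is a raising point, Step 3 shows that the new state is again of this kind. If $x_j$ is a payment point, its target is $0$ or lies in $(0,x_j)\subseteq\mathcal W_j$. The rate then stays at $c_j$, and the same payment is repeated until ruin. The strategy therefore has the required property.

It acts finitely often in finite time. After time $0$ it keeps the surplus bounded, and it waits only where \eqref{E.dpp} is an equality. Each increase of the rate leaves the value unchanged. Each payment lowers the value by exactly its net amount, which is non-negative because $V_i$ is non-decreasing. So the strategy is admissible, and It\^o's formula shows that it attains $V_i$.\qed

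\end{document}
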